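\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On the tolerance and step size thresholds of the damped inexact semi-smooth Newton method for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we study the inexact semi-smooth Newton method for $Ax-|x|=b$ when every step is multiplied by the same factor $\alpha$. Let $\|A^{-1}\|_2\le\nu$ and let $\theta$ be the residual relative error tolerance. If $\nu^2+\theta^2<1$, the method converges globally and linearly for all $\alpha$ below a bound depending only on $\nu$ and $\theta$. For $\nu\ge1/3$ this condition is also necessary. Moreover, we show that the largest safe step size is $[\Theta(1-\nu)]^{\pi/(2(1-\nu))}$ as $\nu\to1$, already when the linear systems are solved exactly.

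\medskip
\noindent{\bf Keywords:} Absolute value equation, inexact semi-smooth Newton method, constant damping, global convergence, cycles, Hardy inequality.

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} Primary 90C33; Secondary 65H10.
\end{abstract}

\section{Introduction}
The absolute value equation (AVE)
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
with $A\in\R^{n\times n}$ and $b\in\R^n$, is an equivalent form of the linear complementarity problem, and it also arises in interval analysis and in free boundary problems; see the survey \cite{Hladik}. Mangasarian and Meyer \cite{MM} proved that it has exactly one solution whenever $\|A^{-1}\|<1$.

The semi-smooth Newton method is known to find this solution only under stronger assumptions. Mangasarian \cite{Man} obtained global convergence for $\|A^{-1}\|<1/4$. Bello Cruz, Ferreira and Prudente \cite{BFP} allowed a relative residual $\theta$ in the linear systems, in the sense of \cite{DES}, and proved global convergence when
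\begin{equation}\label{eq:old}
\|A^{-1}\|<\frac13,\qquad \theta<\frac{1-3\|A^{-1}\|}{\|A^{-1}\|(\|A\|+3)}.
\end{equation}
The exact method also converges if $\|A^{-1}\|_p<1/3$ for some $p$ or $\|A^{-1}\|_\infty<1/2$ \cite{GBRS}, if the spectral radius of $|A^{-1}|$ is less than $1/3$ \cite{Guo}, and for some structured matrices \cite{Guo,RR}. It cannot cover the range $\|A^{-1}\|<1$, since it may cycle when $A^{-1}$ is $5/8$ times a cyclic permutation matrix of order three; see \cite[Section 7]{GBRS} and \cite[Section 6]{RR}.

In \eqref{eq:old}, inexactness is something to be kept small. However, a step that goes only part of the way to the Newton point is itself an inexact Newton step, as is well known from \cite{EW}. The step in Example~1 of \cite{BFP} is of this kind, and Example~2 of that paper shows the exact method oscillating. Together they suggest a question. Does stopping short, always by the same fraction, remove all oscillations when $\|A^{-1}\|<1$? If so, how accurate must the linear solves be, and how short must the step be?

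We answer these questions for the class $\|A^{-1}\|\le\nu$. A constant step size that works in every dimension exists if
\[
\nu^2+\theta^2<1 .
\]
For $\nu\ge1/3$, which is the range left open by \eqref{eq:old}, this condition is necessary: when it fails, every step size admits a cycle in $\R^3$. For $\theta=0$ and small $\eps=1-\nu$, there are constants $c,C>0$ such that
\[
\text{every }\alpha\le(c\eps)^{\pi/(2\eps)}\text{ gives convergence, and every }\alpha\ge(C\eps)^{\pi/(2\eps)}\text{ admits a cycle}.
\]
Thus constant damping reaches the whole range of \cite{MM}, but no step size polynomial in $1-\nu$ does.

Other methods converge on this range, among them the Picard iteration, smoothing and line search methods \cite{CQZ,Tang,ZW}, and Douglas--Rachford splitting \cite{CYH}. They replace or safeguard the semi-smooth Newton direction, which need not be a descent direction for the norm of the residual \cite{DFG}. Our subject is the unmodified direction with no line search. When $A$ is symmetric positive definite, \eqref{eq:ave} is a convex minimization problem and constant steps can be analyzed by descent, as in \cite{KSJ}. We know of no earlier result on constant steps that covers all matrices with $\|A^{-1}\|<1$.

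Our proof uses no merit function. It compares the path of the iterates with its absolute value on all time scales. Behind it is the fact that $u\mapsto|u|$ is bounded on $H^s$ for $1<s<3/2$ \cite{BM} but can increase the norm \cite{MN}. Hardy inequalities on nodal intervals are a known tool for that fact; see \cite{Li}. We prove the version we need, with the constant that produces the exponent $\pi/2$. Our cycles use two ideas from the worst-case analysis of first-order methods: interpolation by a linear operator of bounded norm \cite{BHG} and cyclic symmetrization \cite{GTD}.

Notation and auxiliary facts follow in the next subsection. Section~\ref{sec:method} defines the damped method and proves its convergence. Section~\ref{sec:cycles} constructs the cycles, and Section~\ref{sec:final} lists what remains open.

\subsection{Preliminaries}
We use the Euclidean norm and the induced matrix norm. Absolute values, signs and inequalities between vectors are componentwise, and $\sgn 0=0$. Put
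\[
F(x):=Ax-|x|-b,\qquad D(x):=\diag(\sgn x).
\]
Throughout, $0<\nu<1$, $\eps:=1-\nu$ and $\beta:=1-\nu^2$, so that $\eps\le\beta\le2\eps$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

\begin{lemma}\label{le:basic}
If $\|A^{-1}\|\le\nu$, then \eqref{eq:ave} has a unique solution $x_*$. Moreover, for all $x\in\R^n$, the matrix $A-D(x)$ is invertible, $\|[A-D(x)]^{-1}\|\le\nu/\eps$ and $\|x-x_*\|\le(\nu/\eps)\|F(x)\|$.
\end{lemma}
The first assertion is \cite[Proposition 4]{MM}. The others follow from $\|Az\|-\|z\|\ge(\eps/\nu)\|z\|$.

We also write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\R;\R^n)$. For $T>0$, define
\[
M_Tu(t):=\frac1T\int_{t-T}^tu(s)\,ds,\qquad [u]_T^2:=\|u\|^2-\|M_Tu\|^2 .
\]
Thus $[u]_T$ measures the part of $u$ that varies on time scales shorter than $T$. Expanding the square gives
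\begin{equation}\label{eq:var}
[u]_T^2=\frac1{2T^2}\int_0^T\!\!\int_0^T\|u(\cdot-s)-u(\cdot-s')\|^2\,ds\,ds' .
\end{equation}
Hence $[\cdot]_T$ is the seminorm of a positive semidefinite bilinear form, and
\begin{equation}\label{eq:semi}
[u]_T\le\|A^{-1}\|\,[Au]_T,\qquad \langle u,w\rangle\le\|u\|\,\|M_Tw\|+[u]_T\|w\| .
\end{equation}
Finally, we quote the Hardy--Littlewood maximal theorem; see \cite[Chapter I]{Stein}.
\begin{lemma}\label{le:HL}
For $u\in L^2(\R)$, the function $u^*(t):=\sup_{T>0}\frac1{2T}\int_{t-T}^{t+T}|u|$ satisfies $\|u^*\|\le C\|u\|$.
\end{lemma}

\section{Damped Inexact Semi-smooth Newton Method}\label{sec:method}
The {\it damped inexact semi-smooth Newton method}, with tolerance $\theta\in[0,1)$, step size $\alpha\in(0,1]$ and starting point $x_0\in\R^n$, chooses any $w_k$ satisfying the criterion of \cite{BFP} and moves towards it:
\begin{equation}\label{eq:method}
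\|[A-D(x_k)]w_k-b\|\le\theta\|F(x_k)\|,\qquad x_{k+1}=x_k+\alpha(w_k-x_k),\qquad k=0,1,\ldots.
\end{equation}
By Lemma~\ref{le:basic}, it is well defined if $\|A^{-1}\|<1$. For $\alpha=1$ it is the method of \cite{BFP}. For any $\alpha$, the sequence $\{x_k\}$ is an inexact sequence in the sense of \cite{BFP}, with the larger tolerance $1-\alpha(1-\theta)$.

\begin{definition}
A step size $\alpha\in(0,1]$ is \emph{safe} for $(\nu,\theta)$ if, for all $n$, all $A\in\R^{n\times n}$ with $\|A^{-1}\|\le\nu$ and all $b\in\R^n$, every sequence satisfying \eqref{eq:method} converges to the solution of \eqref{eq:ave}.
\end{definition}

\subsection{Convergence Analysis}
Let $\|A^{-1}\|\le\nu$ and let $x_0,\ldots,x_N$ satisfy \eqref{eq:method}. Define $f_k:=\alpha F(x_k)$ and, for $k<N$,
\[
p_k:=x_{k+1}-x_k,\quad y_k:=D(x_k)p_k,\quad g_k:=|x_{k+1}|-|x_k|-y_k,\quad h_k:=\alpha\big([A-D(x_k)]w_k-b\big).
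\]
Here $g_k$ is the linearization error and $h_k$ is the scaled error of the linear solver. Direct substitution gives
\begin{equation}\label{eq:rec}
Ap_k=y_k+h_k-f_k,\qquad f_{k+1}-f_k=\alpha(h_k-f_k-g_k),\qquad \|h_k\|\le\theta\|f_k\| .
\end{equation}
Using Lemma~\ref{le:basic} and $\|g_k\|\le2\|p_k\|$, we obtain
\begin{equation}\label{eq:size}
\|p_k\|\le\frac{2\nu}{\eps}\|f_k\|,\qquad \|f_{k+1}-f_k\|\le\frac{4\alpha}{\eps}\|f_k\| .
\end{equation}

We now pass to continuous time. Let $X:\R\to\R^n$ be continuous, affine on each $[k,k+1]$, constant on $(-\infty,0]$ and on $[N,\infty)$, with $X(k)=x_k$ for $0\le k\le N$. Let $p,y,f,h$ be the step functions equal to $p_k,y_k,f_k,h_k$ on $(k,k+1)$ for $0\le k<N$, and to zero elsewhere. Then $p=X'$. Put
\[
v:=|X|',\qquad g:=v-y .
\]
The mean of $g$ on $(k,k+1)$ is $g_k$. Convexity of the absolute value gives $0\le g\le2|p|$.

Let $d_i(t)\in[0,\infty]$ be the distance from $t$ to the zero set of the component $X_i$. The $i$-th component of $g$ vanishes where $d_i>1$. For $T,R\ge1$ define
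\[
\Phi_T:=\|M_Tp\|^2-\|M_Ty\|^2+\|M_Tg\|^2,\qquad Q_R^2:=\sum_{i=1}^n\int_{\{d_i\le2R\}}X_i'(t)^2\,dt .
\]
Then $Q_R$ is nondecreasing in $R$, and $\|g\|\le2Q_R\le2\|p\|$.

The quantity $\Phi_T$ measures how much of the motion is carried by sign changes from time scales longer than $T$ to shorter ones. The first two lemmas bound its total over all scales. The third shows that, if the residual does not decrease, then $\Phi_T$ is bounded below on every scale up to a multiple of $1/\alpha$.

\begin{lemma}\label{le:flux}
For $1\le S\le R$,
\begin{equation}\label{eq:flux}
\int_S^R\Phi_T\,\frac{dT}T\le\pi Q_R^2+C\|M_Sg\|\,Q_R .
\end{equation}
In particular, $\int_1^R\Phi_T\,dT/T\le CQ_R^2$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality it suffices to treat one component, so let $X$ be scalar and write $d$ for $d_i$. If $X$ has no zero, then $\Phi_T=0$. Otherwise, on each connected component $(l,r)$ of $\{X\ne0\}$ define $\rho$ by
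\[
\frac1{\rho(t)}=\frac1{t-l}+\frac1{r-t},
\]
where the term of an infinite endpoint is zero. Note that $\rho\le d$. We first prove the Hardy inequality
\begin{equation}\label{eq:hardy}
\int_{\{0<d\le2R\}}\frac{X^2}{\rho^2}\le4Q_R^2 .
\end{equation}
The function $\varphi(t)=\frac12\big(\frac1{t-l}-\frac1{r-t}\big)$ satisfies $\varphi'+\varphi^2=-1/(4\rho^2)$. Hence
\[
(X')^2-\frac{X^2}{4\rho^2}=(X'-\varphi X)^2+(\varphi X^2)' .
\]
If $l$ is finite, integrate over $(l,l+a)$ with $a=\min\{2R,(r-l)/2\}$. The result is nonnegative, because $\varphi X^2\to0$ at $l$ and $\varphi(l+a)\ge0$. The same holds on $(r-a,r)$ if $r$ is finite. Summing over these intervals gives \eqref{eq:hardy}.

Since $y=v-g$, we have
\begin{equation}\label{eq:split}
\Phi_T=\big(\|M_Tp\|^2-\|M_Tv\|^2\big)+2\langle M_Tv,M_Tg\rangle .
\end{equation}
The first term equals $4T^{-2}\int|X(t)X(t-T)|\,dt$, the integral being taken where $X(t)X(t-T)<0$. Let $\Gamma=\{(s,t):X(s)X(t)<0,\ |s-t|\le R\}$. By the arithmetic-geometric mean inequality and the symmetry of $\Gamma$, this term contributes to \eqref{eq:flux} at most
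\begin{equation}\label{eq:schur}
2\iint_\Gamma\frac{|X(s)X(t)|}{|s-t|^3}\,ds\,dt\le2\iint_\Gamma\frac{X(t)^2}{|s-t|^3}\sqrt{\frac{\rho(s)}{\rho(t)}}\,ds\,dt .
\end{equation}
If $(s,t)\in\Gamma$ and $t\in(l,r)$, then $d(t)\le R$. Moreover, either $s>r$ and $\rho(s)\le s-r$, or $s<l$ and $\rho(s)\le l-s$. As $\int_0^\infty\sqrt u\,(u+a)^{-3}du=(\pi/8)a^{-3/2}$ for $a>0$, we get
\[
\int_{\{s:(s,t)\in\Gamma\}}\frac{\sqrt{\rho(s)}}{|s-t|^3}\,ds\le\frac\pi8\big[(t-l)^{-3/2}+(r-t)^{-3/2}\big]\le\frac\pi8\rho(t)^{-3/2}.
\]
By \eqref{eq:hardy}, the quantity \eqref{eq:schur} is therefore at most $\pi Q_R^2$.

For the second term in \eqref{eq:split}, note that $M_Tv(t)\le|X(t)|/T$ and $M_Tg\ge0$. Also, $M_Tg(t)>0$ implies $d(t)\le T+1\le2T$. For $T\ge S$, the nonnegativity of $g$ gives
\[
M_Tg(t)\le\frac1T\int_{t-T}^{t+T}M_Sg\le2(M_Sg)^*(t).
\]
Hence the second term contributes at most
\[
4\int_{\{0<d\le2R\}}|X(t)|\,(M_Sg)^*(t)\int_{d(t)/2}^\infty\frac{dT}{T^2}\,dt=8\int_{\{0<d\le2R\}}\frac{|X|}{d}\,(M_Sg)^*\le CQ_R\|M_Sg\|,
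\]
by \eqref{eq:hardy} and Lemma~\ref{le:HL}. This proves \eqref{eq:flux}. The last assertion follows from $\|M_1g\|\le\|g\|\le2Q_R$.
\end{proof}

\begin{lemma}\label{le:local}
For $1\le R\le L$, we have $Q_R^2\le[p]_L^2+24(R/L)^{1/4}\|p\|^2$.
\end{lemma}
\begin{proof}
Again let $X$ be scalar. Call a component of $\{X\ne0\}$ short if its length is at most $L':=\sqrt{RL}$, and long otherwise. Let $\Omega$ be the union of $\{d\le2R\}$ and all short components.

Fix an interval $I$ of length $L$. The integral of $p$ over a short component is zero, and $p=0$ almost everywhere on $\{X=0\}$. Thus $\int_{I\cap\Omega}p$ receives contributions only from the at most two short components cut by the endpoints of $I$, and from the at most $L/L'+2$ long components that meet $I$. Each long component meets $\Omega$ in measure at most $4R$. So $\int_{I\cap\Omega}p$ is the integral of $p$ over a subset of $I$ of measure at most $2L'+4R(L/L'+2)\le14L'$. The Cauchy--Schwarz inequality gives
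\[
|M_L(p\one_\Omega)(t)|^2\le\frac{14L'}{L^2}\int_{t-L}^tp^2,\qquad\text{hence}\qquad\|M_L(p\one_\Omega)\|\le4(R/L)^{1/4}\|p\| .
\]
Therefore $\|M_Lp\|\le\|p\one_{\R\setminus\Omega}\|+4(R/L)^{1/4}\|p\|$. Squaring, we obtain
\[
\|M_Lp\|^2\le\|p\|^2-\|p\one_\Omega\|^2+24(R/L)^{1/4}\|p\|^2 ,
\]
and the result follows from $Q_R\le\|p\one_\Omega\|$.
\end{proof}

For the rest of this section, assume that $\theta\le\sigma\sqrt\beta$ for some $\sigma\in[0,1)$, and put
\begin{equation}\label{eq:par}
\bar\sigma:=\frac{1+\sigma}2,\qquad\delta:=\frac{(1-\sigma)\sqrt\beta}4,\qquad\kappa:=\nu^2(1-\bar\sigma^2),\qquad T_*:=\frac{\eps^3\delta^2}{2000\,\alpha}.
\end{equation}
Note that $\theta+2\delta\le\bar\sigma\sqrt\beta$. We say that $x_0,\ldots,x_N$ \emph{stalls} if
\[
\|F(x_0)\|^2<\alpha\delta\sum_{k=0}^{N-1}\|F(x_k)\|^2 .
\]
In that case we multiply $b$ and all $x_k,w_k$ by a positive constant so that $\|f\|=1$. Then, by \eqref{eq:rec} and \eqref{eq:size},
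\begin{equation}\label{eq:norm}
\|f_0\|^2<\alpha\delta,\qquad\|h\|\le\theta,\qquad\|p\|\le2\nu/\eps,\qquad\|h-g\|\le4/\eps .
\end{equation}

\begin{lemma}\label{le:stall}
Assume that $x_0,\ldots,x_N$ stalls and $\|f\|=1$. Let $E_T:=\beta(1+[p]_T^2/\nu^2)$. Then, for $1\le T\le T_*$,
\begin{equation}\label{eq:stall}
\Phi_T\ge\big(\sqrt{E_T}-\bar\sigma\big)^2+\kappa,\qquad\|M_Tg\|^2\le\Phi_T+1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu=4\alpha/\eps$, so that $\mu\le\mu T\le\eps^2\delta^2/500$. We first show that $f$ varies slowly. By \eqref{eq:size}, $\|f_{k+1}\|^2-\|f_k\|^2\le3\mu\|f_k\|^2$. Summing gives $\|f_k\|^2\le\alpha\delta+3\mu\le4\mu$ for all $k$.

Let $0\le s\le T$. The points $t$ for which exactly one of $t$, $t-s$ lies in $(0,N)$ contribute at most $8\mu T$ to $\|f-f(\cdot-s)\|^2$. If both lie in $(0,N)$, then $f(t)-f(t-s)$ is a sum of at most $2T$ increments $f_{k+1}-f_k$, and each increment occurs for a set of $t$ of measure at most $T$. These points contribute at most $2T^2\mu^2\le2\mu T$. By \eqref{eq:var},
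\begin{equation}\label{eq:slow}
[f]_T\le\sqrt{5\mu T}\le\eps\delta/10 .
\end{equation}
Since $Ap=y+h-f$, it follows from \eqref{eq:semi} that
\begin{equation}\label{eq:high}
[p]_T/\nu\le[y]_T+[h]_T+\delta .
\end{equation}
On the other hand, summing $\|f_{k+1}\|^2-\|f_k\|^2$ with the help of \eqref{eq:rec} and \eqref{eq:size} gives
\[
0\le\|f_N\|^2\le\alpha\delta+2\alpha\langle f,h-g\rangle-2\alpha+\mu^2 .
\]
Thus $1\le\langle f,h-g\rangle+\delta/2+2\mu/\eps$. Using \eqref{eq:semi}, \eqref{eq:norm} and \eqref{eq:slow}, we conclude that
\begin{equation}\label{eq:low}
1\le\|M_Tg\|+\|M_Th\|+\delta .
\end{equation}
Let $W=(1+[p]_T^2/\nu^2)^{1/2}$. Regard \eqref{eq:high} and \eqref{eq:low} as one inequality between vectors of $\R^2$. Since $[h]_T^2+\|M_Th\|^2\le\theta^2$, the triangle inequality gives
\[
\big([y]_T^2+\|M_Tg\|^2\big)^{1/2}\ge W-\theta-2\delta\ge W-\bar\sigma\sqrt\beta>0 .
\]
Because $\|y\|\le\|p\|$, we also have
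\begin{equation}\label{eq:phi}
\Phi_T\ge[y]_T^2+\|M_Tg\|^2-[p]_T^2 .
\end{equation}
Combining the last two inequalities,
\[
\Phi_T\ge(W-\bar\sigma\sqrt\beta)^2-\nu^2(W^2-1)=(\sqrt\beta\,W-\bar\sigma)^2+\kappa ,
\]
which is the first assertion. Finally, \eqref{eq:high} gives $[p]_T\le\nu[y]_T+\sqrt\beta\le([y]_T^2+1)^{1/2}$, and the second assertion follows from \eqref{eq:phi}.
\end{proof}

We can now prove the two convergence theorems.

\begin{theorem}\label{th:disc}
Assume that $\nu^2+\theta^2<1$, and choose $\sigma\in[0,1)$ with $\theta\le\sigma\sqrt{1-\nu^2}$. There is an absolute constant $C_0$ such that every step size
\[
0<\alpha\le\exp\Big(-\frac{C_0}{(1-\sigma)(1-\nu)^2}\Big)
\]
is safe for $(\nu,\theta)$. Moreover, if $\|A^{-1}\|\le\nu$ and $\delta$ is given by \eqref{eq:par}, every sequence \eqref{eq:method} satisfies
\begin{equation}\label{eq:rate}
\frac{1-\nu}{\nu}\|x_k-x_*\|\le\|F(x_k)\|\le\frac{(1-\alpha\delta)^{k/2}}{\sqrt{\alpha\delta}}\|F(x_0)\|,\qquad k=0,1,\ldots.
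\end{equation}
\end{theorem}
\begin{proof}
Suppose that some finite sequence satisfying \eqref{eq:method} stalls. If $T_*\ge1$, then Lemmas~\ref{le:flux} and~\ref{le:stall} and \eqref{eq:norm} give
\[
\kappa\log T_*\le\int_1^{T_*}\Phi_T\,\frac{dT}T\le C\|p\|^2\le\frac{C\nu^2}{\eps^2}.
\]
Since $\kappa\ge\nu^2(1-\sigma)/2$, in every case $\log T_*\le C/((1-\sigma)\eps^2)$. But
\begin{equation}\label{eq:Tstar}
T_*\ge\frac{(1-\sigma)^2\eps^4}{32000\,\alpha},
\end{equation}
so this contradicts the assumption on $\alpha$ if $C_0$ is large enough.

Thus no finite sequence stalls. Applying this to the sequence started at $x_k$, we see that $s_k:=\sum_{j\ge k}\|F(x_j)\|^2$ satisfies $\alpha\delta s_k\le\|F(x_k)\|^2=s_k-s_{k+1}$. Hence $\|F(x_k)\|^2\le s_k\le(1-\alpha\delta)^ks_0$, and \eqref{eq:rate} follows from $\alpha\delta s_0\le\|F(x_0)\|^2$ and Lemma~\ref{le:basic}.
\end{proof}

\begin{theorem}\label{th:step}
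For each $\sigma\in[0,1)$ there are $c,\eps_0>0$ with the following property. If $\eps=1-\nu\le\eps_0$ and $\theta\le\sigma\sqrt{1-\nu^2}$, then every step size
\[
0<\alpha\le(c\eps)^{\pi/(2\eps)}
\]
is safe for $(\nu,\theta)$, and \eqref{eq:rate} holds.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $\sigma$, and $\eps$ is small. Suppose that some finite sequence stalls, and let $s_*=\log T_*$. We shall prove that
\begin{equation}\label{eq:goal}
s_*\le\frac{\pi}{2\eps}\Big(\log\frac1\eps+C\Big).
\end{equation}
By \eqref{eq:Tstar}, this is impossible if $c$ is small enough, and the proof then ends as in Theorem~\ref{th:disc}.

Let $m=\eps^{-1/2}$. We may assume that $s_*\ge m$. By Lemmas~\ref{le:flux} and~\ref{le:stall}, $\int_1^{e^m}\|M_Tg\|^2\,dT/T\le m+CQ_{e^m}^2$. So there is $S\in[1,e^m]$ such that
\[
\|M_Sg\|\le1+C\eps^{1/4}Q_{e^m}.
\]
We use \eqref{eq:flux} with this $S$, together with $\Phi_T\ge0$ on $[1,T_*]$ and $Q_R\le\eps^{1/4}Q_R^2+\eps^{-1/4}$. For some constant $C'$ we obtain
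\begin{equation}\label{eq:sharp}
\int_{e^m}^{R}\Phi_T\,\frac{dT}T\le(\pi+C'\eps^{1/4})Q_R^2+C'\eps^{-1/4},\qquad e^m\le R\le T_* .
\end{equation}
Define
\[
\lambda:=\frac{\beta}{\pi+C'\eps^{1/4}},\qquad J(s):=\lambda\int_{e^m}^{e^s}\Phi_T\,\frac{dT}T-1 .
\]
Lemma~\ref{le:local} with $L=e^mR$ and \eqref{eq:norm} give $\beta Q_R^2\le E_L+1/2$ for small $\eps$. Also $\lambda C'\eps^{-1/4}\le1/2$. Hence \eqref{eq:sharp} and \eqref{eq:norm} yield
\begin{equation}\label{eq:JE}
J(s)\le E_{e^{s+m}}\le10/\eps,\qquad m\le s\le s_* .
\end{equation}
Since $J'(s)=\lambda\Phi_{e^s}$, it follows from \eqref{eq:stall} and \eqref{eq:JE} that $J'\ge\lambda\kappa$ on $[m,s_*]$, and that
\begin{equation}\label{eq:delay}
J'(s)\ge\lambda\big(\sqrt{J(s-m)}-1\big)^2\qquad\text{if } 2m\le s\le s_*\text{ and }J(s-m)\ge1 .
\end{equation}

Let $s_0=2m+10/(\lambda\kappa)$, which is $O(1/\eps)$. If $s_*\le s_0$, then \eqref{eq:goal} holds. Otherwise, put
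\[
\lambda'=\lambda e^{-\lambda m},\qquad z(s)=e^{\lambda'(s-s_0)/2},\qquad U(s)=(2+z(s))^2 .
\]
On $[s_0-m,s_0]$ we have $J\ge9\ge U$. Moreover,
\[
U'(s)=\lambda'z(s)(2+z(s))\le\lambda\big(1+e^{-\lambda'm/2}z(s)\big)^2=\lambda\big(\sqrt{U(s-m)}-1\big)^2 .
\]
Comparing with \eqref{eq:delay} on successive intervals of length $m$, we get $J\ge U$ on $[s_0,s_*]$. By \eqref{eq:JE}, $s_*\le s_0+\log(10/\eps)/\lambda'$. Since $1/\lambda'=\frac\pi{2\eps}(1+O(\eps^{1/4}))$, this proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
For $\theta=0$, the solution is found after finitely many steps. Indeed, $D(x_k)x_*=|x_*|$ once $x_k$ is close enough to $x_*$, and then $w_k=x_*$. This is the argument of \cite[Proposition 8]{Guo}.
\end{remark}

\section{Cycling Results}\label{sec:cycles}
We now show that the bounds on $\theta$ and $\alpha$ are sharp. We prescribe the periodic behavior of each coordinate first, and construct $A$ and $b$ afterwards.

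For an $N$-periodic real sequence $u$, put $(\Delta u)_k=u_{k+1}-u_k$ and
\[
\hat u(j)=\sum_{k=0}^{N-1}u_ke^{-\ii k\omega},\qquad\omega=\frac{2\pi j}N,\qquad\zeta=e^{\ii\omega}-1,\qquad H=\frac{\zeta}{\alpha+\zeta}.
\]
Then $\widehat{\Delta u}=\zeta\hat u$ and $|\alpha+\zeta|^2=\alpha^2+(1-\alpha)|\zeta|^2>0$.

A \emph{profile} is a pair $(x,h)$ of $N$-periodic real sequences. In analogy with Section~\ref{sec:method}, we attach to it
\[
p=\Delta x,\qquad v=\Delta|x|,\qquad y_k=\sgn(x_k)p_k,\qquad g=v-y,
\]
the unique $N$-periodic solution $f$ of $\Delta f=\alpha(h-f-g)$, and $q:=y+h-f=v+\Delta f/\alpha$. Thus
\begin{equation}\label{eq:fourier}
\hat f=(1-H)(\hat h-\hat g),\qquad\hat q=\hat v+H(\hat h-\hat g).
\end{equation}

\begin{lemma}\label{le:real}
Consider a family of $m$ profiles of period $N\ge2$, and let $\sum'$ denote summation over the family. Assume that
\begin{equation}\label{eq:cond}
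0<{\sum}'|\hat p(j)|^2\le\nu^2{\sum}'|\hat q(j)|^2\quad(1\le j\le N/2),\qquad{\sum}'\sum_{k=0}^{N-1}h_k^2\le\theta^2{\sum}'\sum_{k=0}^{N-1}f_k^2 .
\end{equation}
Then, for $n=mN$, there are $A$ with $\|A^{-1}\|\le\nu$ and $b$ for which \eqref{eq:method} has a nonconstant $N$-periodic solution.
\end{lemma}
\begin{proof}
Let $\mathbf x_k\in\R^{mN}$ list the numbers $x_k,\ldots,x_{k+N-1}$ of all the profiles, and define $\mathbf p_k,\mathbf q_k,\mathbf y_k,\mathbf f_k,\mathbf h_k$ in the same way. For real $a_0,\ldots,a_{N-1}$, Parseval's identity and $\hat p(0)=0$ give
\[
\Big\|\sum_{k=0}^{N-1}a_k\mathbf p_k\Big\|^2=\frac1N\sum_{j=1}^{N-1}|\hat a(j)|^2\,{\sum}'|\hat p(j)|^2 ,
\]
and likewise for $q$. By \eqref{eq:cond} and the symmetry $j\mapsto N-j$, we have $\|\sum a_k\mathbf p_k\|\le\nu\|\sum a_k\mathbf q_k\|$, and each side vanishes exactly when $a$ is constant. So $A\mathbf p_k:=\mathbf q_k$ defines a linear bijection between the two spans. Extend it by $1/\nu$ times an isometry between their orthogonal complements. Then $\|A^{-1}\|\le\nu$.

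Since $q=v+\Delta f/\alpha$, the vector $b:=A\mathbf x_k-|\mathbf x_k|-\mathbf f_k/\alpha$ does not depend on $k$, and $F(\mathbf x_k)=\mathbf f_k/\alpha$. For $w_k=\mathbf x_k+\mathbf p_k/\alpha$ we obtain
\[
[A-D(\mathbf x_k)]w_k-b=(\mathbf f_k+\mathbf q_k-\mathbf y_k)/\alpha=\mathbf h_k/\alpha .
\]
The last condition in \eqref{eq:cond} says that $\|\mathbf h_k\|\le\theta\|\mathbf f_k\|$ for all $k$, so \eqref{eq:method} holds.
\end{proof}

\subsection{Influence of the Tolerance}
Take $N=3$ and $(x_0,x_1,x_2)=(-\xi,1,\tau)$ with $\xi,\tau>0$. Then $(g_0,g_1,g_2)=(2,0,2\xi)$. At $j=1$, put $P=(\alpha+\zeta)(e^{-\ii\omega}+\tau e^{-2\ii\omega})$. By \eqref{eq:fourier},
\begin{equation}\label{eq:lim3}
\hat p(1)\to HP,\qquad\hat q(1)\to H\big(P-2+\hat h(1)\big)\qquad\text{as }\xi\to0 .
\end{equation}
A direct computation gives $\re P=(3-\alpha-\alpha\tau)/2$ and
\begin{equation}\label{eq:P}
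|P|^2=(3-3\alpha+\alpha^2)(1-\tau+\tau^2),\qquad|P-2|^2=|P|^2-2+2\alpha(1+\tau).
\end{equation}

\begin{theorem}\label{th:three}
If $1/3\le\nu<1$ and $\nu^2+\theta^2\ge1$, then no step size is safe for $(\nu,\theta)$. More precisely, for every $\alpha\in(0,1]$ there are $A\in\R^{3\times3}$ with $\|A^{-1}\|\le\nu$ and $b\in\R^3$ for which \eqref{eq:method} has a cycle of period three.
\end{theorem}
\begin{proof}
At $\tau=1/2$ we have $|P|^2<9/4$, while $\nu\ge1/3$ means that $2/\beta\ge9/4$. So we can choose $\tau>1/2$ with $|P|^2=2/\beta$. By \eqref{eq:P}, $|P-2|^2>|P|^2-2=\nu^2|P|^2$.

Let $h$ be the real sequence for which $\hat h(0)=-2\beta/\nu^2$ and $\hat h(1)$ has modulus $\beta|P|/\nu$ and the same argument as $P-2$. Then
\[
|P-2+\hat h(1)|>(\nu+\beta/\nu)|P|=|P|/\nu .
\]
By \eqref{eq:lim3}, the first condition in \eqref{eq:cond} holds for small $\xi$. Next, $\hat f(0)=\hat h(0)-\hat g(0)=-2/\nu^2-2\xi$. Hence
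\[
3\sum_{k=0}^2h_k^2=\frac{4\beta^2}{\nu^4}+\frac{4\beta}{\nu^2}=\frac{4\beta}{\nu^4}\le\beta|\hat f(0)|^2\le3\theta^2\sum_{k=0}^2f_k^2 ,
\]
and Lemma~\ref{le:real} applies with $m=1$.
\end{proof}

For $\nu<1/3$, the next example shows that Theorem~\ref{th:disc} is at least very close to optimal.
\begin{example}\label{ex:two}
In $\R^2$, let $u=(1,-1)^T$, $e=(1,1)^T$, $A=\nu^{-1}{\rm Id}$ and $b=(1+\nu^{-2}-\alpha/2)e$. Take $x_k=(-1)^k(\alpha/2)u$ and $w_k=x_k-(-1)^ku$. Then
\[
F(x_k)=\nu^{-1}x_k-(1+\nu^{-2})e,\qquad[A-D(x_k)]w_k-b=\nu^{-1}w_k-\nu^{-2}e .
\]
The squared norms of these vectors are at least $2(1+\nu^{-2})^2$ and at most $2\nu^{-2}(1+\nu^{-2})$, respectively. So no step size is safe if $\theta\ge(1+\nu^2)^{-1/2}$. For $\nu<1/3$, this number exceeds $\sqrt{1-\nu^2}$ by less than $0.006$.
\end{example}

\subsection{Influence of the Step Size}
From now on $\theta=0$, all profiles have $h=0$, and $\eps$ is small.

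Large steps are handled by the profile of period three. For $\tau=2/\alpha$, \eqref{eq:P} gives $|P|^2\le12/\alpha^2$ and $|P-2|^2>|P|^2+2\ge(1+\alpha^2/6)|P|^2$. Since $\nu^{-2}\le1+8\eps$ for $\nu\ge1/2$, \eqref{eq:lim3} and Lemma~\ref{le:real} show that
\begin{equation}\label{eq:large}
\text{no step size }\alpha\ge7\sqrt\eps\text{ is safe for }(\nu,0).
\end{equation}

We therefore assume that $\alpha<7\sqrt\eps$, and take $K=\lceil1/\alpha\rceil$ and $N=2K$. As $\eps\to0$, we have $N\to\infty$ and $\alpha N\to2$, uniformly in $\alpha$. For $1\le j\le K$,
\begin{equation}\label{eq:H}
\frac{4j}N\le|\zeta|\le\omega,\qquad|1-H(j)|\le\frac1j,\qquad H(1)\to\frac{\ii\pi}{1+\ii\pi}.
\end{equation}
The \emph{surplus} of a profile is the function $\Sigma(j)=\nu^2|\hat q(j)|^2-|\hat p(j)|^2$ on $\{1,\ldots,K\}$. A function of $j$ is \emph{attainable} if it is bounded above by a finite sum of surpluses. Multiplying $x$ by $t>0$ multiplies $\Sigma$ by $t^2$, so sums and positive multiples of attainable functions are attainable.

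We shall attain a nonnegative function by combining three families of profiles. The first gains at high frequencies and pays at low ones. The second moves that payment to $j=1$. The third has a large gain at $j=1$ and a uniform loss, which the first family covers.

\begin{lemma}\label{le:cascade}
Define $\gamma_0\in(1/2,1)$ by $\nu=\cot(\pi\gamma_0/2)$. There are absolute constants $C_1,C_2>0$ such that, for small $\eps$, the following two functions are attainable:
\begin{equation}\label{eq:two}
1-C_1N^{2\gamma_0}j^{-3/2},\qquad\qquad j^{-3/2}-C_2\one_{\{j=1\}} .
\end{equation}
\end{lemma}
\begin{proof}
Note that $\gamma_0\to1/2$ as $\eps\to0$. For $\gamma\in[\gamma_0,3/4]$, let $a_k$ be the Taylor coefficients of $(1-z)^{-\gamma}$. They satisfy $a_0=1$ and $a_k=a_{k-1}(1-(1-\gamma)/k)$, so they decrease strictly and $0<a_k\le(k+1)^{\gamma-1}$. Let $\bar a=O(N^{\gamma-1})$ be the mean of $a_0,\ldots,a_{K-1}$. Define an $N$-periodic sequence $x$ by a small value $x_0>0$ and the increments
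\[
p_k=p_{-1-k}=a_k-\bar a,\qquad0\le k<K .
\]
The sums $p_0+\dots+p_{k-1}$ are positive for $0<k<K$ and zero for $k=K$. So, if $x_0$ is small enough, $x_k>0$ for $0\le k\le K$ and $x_k<0$ for $-K<k<0$. Hence $y_k=p_k$ for $0\le k<K$, $y_k=-p_k$ for $-K<k<0$, and $y_{-K}=p_{-K}=O(N^{\gamma-1})$. There are two sign changes per period, so $|\hat g|\le4$.

Since $1-e^{-\ii\omega}=|\zeta|e^{\ii(\pi-\omega)/2}$, summing the binomial series and estimating its tail by summation by parts gives
\[
Z:=\sum_{k=0}^{K-1}p_ke^{-\ii(k+1/2)\omega}=|\zeta|^{-\gamma}e^{-\ii\chi}+O(N^\gamma/j),\qquad\chi:=\frac{\pi\gamma}2+\frac{(1-\gamma)\omega}2 .
\]
Now $e^{-\ii\omega/2}\hat p=Z+\bar Z$, $e^{-\ii\omega/2}\hat y=Z-\bar Z+O(N^{\gamma-1})$, and $\hat q=\hat y+(1-H)\hat g$. By \eqref{eq:H},
\[
|\hat p|=2|\zeta|^{-\gamma}\cos\chi+O(N^\gamma/j),\qquad|\hat q|=2|\zeta|^{-\gamma}\sin\chi+O(N^\gamma/j).
\]
Let $\chi_0=\pi\gamma_0/2$, so that $\chi_0\le\chi\le\pi/2$. We have $\nu\sin\chi-\cos\chi=\sin(\chi-\chi_0)/\sin\chi_0$ and $\nu\sin\chi+\cos\chi\ge\nu$. Therefore
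\begin{equation}\label{eq:casc}
\Sigma(j)\ge c\,\omega^{-2\gamma}(\chi-\chi_0)-CN^{2\gamma}j^{-1-\gamma}.
\end{equation}

For $\gamma=\gamma_0$ we have $\chi-\chi_0\ge\omega/8$ and $\omega^{1-2\gamma}\ge\pi^{-1/2}$. So \eqref{eq:casc} shows that the first function in \eqref{eq:two} is attainable.

For $\gamma=3/4$ we have $\chi-\chi_0\ge\pi/10$. After rescaling, \eqref{eq:casc} shows that $2j^{-3/2}-Cj^{-7/4}$ is attainable. Hence so is $j^{-3/2}-C\one_{\{j\le j_0\}}$, for an absolute integer $j_0\ge2$. To remove the loss at $2\le j\le j_0$, consider the profile
\[
x_k=\cos(2\pi k/N)-\cos(1/j_0).
\]
It has $|\hat p(1)|\le\pi$ and $\hat p(j)=0$ for $2\le j\le K$. So its surplus is at least $-\pi^2$ at $j=1$ and nonnegative elsewhere. Also $\hat g=O(1/N)$ and $|x|=2\max\{x,0\}-x$. Thus, for $2\le j\le j_0$,
\[
|\hat q(j)|\to2j\int_{-1/j_0}^{1/j_0}\big(\cos t-\cos(1/j_0)\big)\cos(jt)\,dt>0\qquad\text{as }N\to\infty .
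\]
Adding a large absolute multiple of this surplus gives the second function in \eqref{eq:two}.
\end{proof}

\begin{lemma}\label{le:pump}
There are absolute constants $C_3,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, let $\eps$ be small enough in terms of $\eta$, and put $\Lambda=N^2\eta^2/(100\eps)$. Then
\begin{equation}\label{eq:pump}
\Lambda\Big(\frac14\one_{\{j=1\}}-C_3\sqrt\eta\,j^{-3/2}\Big)-5N
\end{equation}
is attainable, by a family with $\sum'|\hat p(j)|^2>0$ for $1\le j\le K$.
\end{lemma}
\begin{proof}
Let $t_k=2\pi k/N$, $z_k=\max\{\cos\eta-\cos t_k,0\}$, $k_0=\lfloor\eta N/(2\pi)\rfloor\ge1$ and $B=N\eta/(100\eps)$. On the period $-K\le k<K$, let the $x_k$ with $|k|<k_0$ be independent uniform random signs, and let $x_k=1+Bz_k$ otherwise. The expected surplus $\E\Sigma$ is a finite positive combination of surpluses, so it is attainable.

Since $z_k=0$ for $|k|\le k_0$, we have $|x|=1+Bz$. Thus $\hat v=BV$, where $V=\widehat{\Delta z}$. Moreover, $\E g_k=1$ for $-k_0\le k<k_0$, and $g_k=0$ for the other $k$ in the period. Put
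\[
G:=\E\hat g=\sum_{k=-k_0}^{k_0-1}e^{-\ii k\omega}.
\]
The mean of $\hat p$ differs from $BV$ by at most $2$, and its variance $(2k_0-1)|\zeta|^2$ lies in $(0,4N]$. Hence
\[
0<\E|\hat p|^2\le B^2|V|^2+4B|V|+5N,\qquad\E|\hat q|^2\ge|BV-HG|^2 .
\]
Using $\beta\le2\eps$ and $\Lambda=BN\eta$, we obtain
\begin{equation}\label{eq:ES}
\frac{\E\Sigma+5N}{\Lambda}\ge-\frac{|V|^2}{50}-\frac{2\nu^2\re(\bar VHG)}{N\eta}-\frac{4|V|}{N\eta}.
\end{equation}

Write $z_k=\cos\eta-\cos t_k+\psi_k$, with $\psi_k=\max\{\cos t_k-\cos\eta,0\}$. Over one period, $\sum|\Delta\psi|\le\eta^2$ and $\sum|\Delta^2\psi|\le8\pi\eta/N$. Therefore, with $m_j=\min\{\eta,1/j\}$,
\[
V(j)=-\frac{N\zeta}2\one_{\{j=1\}}+O(\eta m_j),\qquad|G(j)|\le Nm_j .
\]
For $j\ge2$, the right-hand side of \eqref{eq:ES} is thus at least $-Cm_j^2-C/(Nj)$. This is at least $-C_3\sqrt\eta\,j^{-3/2}$ once $N\ge1/\eta$.

For $j=1$, we have $V(1)=-\ii\pi+O(\eta^2)+o(1)$ and $G(1)/(N\eta)\to\sin\eta/(\pi\eta)$ as $\eps\to0$. By \eqref{eq:H}, the right-hand side of \eqref{eq:ES} equals
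\[
-\frac{\pi^2}{50}+\frac{2\pi}{1+\pi^2}+O(\eta^2)+o(1).
\]
The sum of the first two terms exceeds $0.38$, so the whole expression exceeds $1/4$ for small $\eta$ and $\eps$.
\end{proof}

\begin{theorem}\label{th:cycle}
There are absolute constants $C,\eps_0>0$ with the following property. If $\eps=1-\nu\le\eps_0$ and
\[
(C\eps)^{\pi/(2\eps)}\le\alpha\le1,
\]
then there are $A$ with $\|A^{-1}\|\le\nu$ and $b$ for which \eqref{eq:method} with $\theta=0$ has a nonconstant periodic solution. In particular, $\alpha$ is not safe for $(\nu,\theta)$, whatever the value of $\theta$.
\end{theorem}
\begin{proof}
The case $\alpha\ge7\sqrt\eps$ was settled by the cycle leading to \eqref{eq:large}, so let $\alpha<7\sqrt\eps$. Fix $\eta\le\eta_0$ with $C_3\sqrt\eta\le1/(8C_2)$. Add to \eqref{eq:pump} the first function in \eqref{eq:two} multiplied by $5N$, and the second multiplied by $\Lambda/(4C_2)$. We find that
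\[
j^{-3/2}\Big(\frac{N^2\eta^2}{800\,C_2\,\eps}-5C_1N^{1+2\gamma_0}\Big)
\]
is attainable, by a family with $\sum'|\hat p(j)|^2>0$ for $1\le j\le K$. So there is an absolute constant $c_1>0$ such that Lemma~\ref{le:real} applies whenever $N^{2\gamma_0-1}\le c_1/\eps$. Finally,
\[
2\gamma_0-1=\frac4\pi\arctan\frac{\eps}{2-\eps}=\frac{2\eps}{\pi}\big(1+O(\eps)\big),\qquad N\le\frac4\alpha\le4(C\eps)^{-\pi/(2\eps)} .
\]
Hence $N^{2\gamma_0-1}\le2/(C\eps)$ for small $\eps$, and it suffices to take $C=2/c_1$.
\end{proof}

\begin{remark}
Let $\nu(\alpha)$ be the supremum of the $\nu$ for which $\alpha$ is safe for $(\nu,0)$. Theorems~\ref{th:step} and~\ref{th:cycle} give
\[
1-\nu(\alpha)\sim\frac\pi2\,\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\qquad\text{as }\alpha\to0 .
\]
\end{remark}

\begin{remark}
The symmetric positive definite case is very different. There $F$ is the gradient of the strongly convex function $\frac12x^TAx-\frac12x^T|x|-b^Tx$, and $A+{\rm Id}\preceq\frac{1+\nu}{1-\nu}[A-D(x)]$ for all $x$. So for $\theta=0$ the usual descent argument gives convergence for every $\alpha\le(1-\nu)/(1+\nu)$.
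\end{remark}

\section{Final Remarks}\label{sec:final}
Constant damping extends the global convergence of the inexact semi-smooth Newton method from the region \eqref{eq:old} to the quarter disc $\|A^{-1}\|^2+\theta^2<1$. For $\nu\ge1/3$ the boundary of this disc is exact. Near $\nu=1$, and for $\theta$ at most a fixed fraction of $\sqrt{1-\nu^2}$, the critical step size satisfies
\[
\log\frac1\alpha=\frac{\pi}{2(1-\nu)}\Big(\log\frac1{1-\nu}+O(1)\Big).
\]
These are worst-case statements, and we do not propose such steps for computation. They show that a method with a uniform guarantee polynomial in $1/(1-\nu)$ cannot simply take a constant multiple of the Newton step.

Three questions remain open. For $\nu<1/3$, we locate the critical tolerance only between $\sqrt{1-\nu^2}$ and $(1+\nu^2)^{-1/2}$. We have not determined the $O(1)$ term above. Finally, the cycles of Theorem~\ref{th:cycle} have large dimension. Carath\'eodory's theorem reduces the family to at most $N$ profiles, which gives $n\le16/\alpha^2$, but we do not know the critical step size in a fixed dimension.

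\end{document}
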